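# Isolas of Density Evolution and the Limits of the Maxwell Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Méasson, Montanari, Richardson and Urbanke conjectured that the maximum a posteriori (MAP) GEXIT function of an LDPC ensemble results from applying the Maxwell construction to its extended belief propagation (EBP) GEXIT curve. We disprove this conjecture on the binary symmetric channel. Our ensembles have rate close to one, four variable degrees and two very large check degrees. On an interval of crossover probabilities, their MAP GEXIT function differs by an arbitrarily large factor from the GEXIT value of every fixed point of density evolution that is connected to the useless density. Much closer values are found on *isolas*, components of the fixed-point set that reach neither the useless channel nor the perfect density. With $k+3$ variable degrees and $k+1$ check degrees there can be at least $2^k-1$ isolas. We also prove the part of the picture that survives. If $\lambda(0)=0$ and $\lambda(1-\rho(1-x))>x$ on $(0,1)$, then for every smooth, degraded and complete channel family a connected set of fixed points joins the useless density to the perfect one, and the BP GEXIT function is its upper envelope. We make no claim about the MAP threshold itself.

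**Index Terms:** belief propagation, maximum a posteriori, Maxwell construction, GEXIT curve, density evolution, phase transition.

## I. Introduction

On the binary erasure channel (BEC), the fixed points of density evolution for an LDPC ensemble form an explicit curve. Its envelope describes belief propagation (BP), and an equal-area rule, the Maxwell construction, relates it to MAP decoding [2]. In [1], GEXIT functions were introduced in order to extend this picture to binary memoryless symmetric (BMS) channels. There the EBP GEXIT curve is defined through a smooth family of fixed points that starts at the useless density. Conjecture 1 of [1] asserts that the Maxwell construction turns this curve into the MAP GEXIT function. The examples offered with it are irregular ensembles on the binary symmetric channel (BSC).

Later work supports the conjecture. Montanari [4] bounded the conditional entropy from below by the replica-symmetric formula under a convexity assumption. Building on [5], Giurgiu, Macris and Urbanke [6] proved that the MAP and BP GEXIT functions agree almost everywhere above the area threshold for regular ensembles with large degrees and even check degree. These proofs avoid the EBP curve, whose existence is itself a problem. Rathi and Urbanke [3] obtained connected sets of fixed points for quantized decoders and left the BP decoder open.

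### A. Overview of Results

Any EBP curve lies in the connected component of the fixed-point set that contains the useless density. We call this the *main component*.

We first show that the main component describes BP. Under the condition stated in the abstract, it reaches the perfect density and contains every BP fixed point (Theorem 1). We do not prove that it is smooth.

Our main result is that it need not describe MAP decoding. For each $k\ge1$ and every large $M$ we construct an ensemble that satisfies the same condition and has the following properties on the BSC.

- It has at least $2^k-1$ isolas. On an interval of channels it has $2^k$ fixed points in disjoint trapping regions, and $\binom{k}{\lfloor k/2\rfloor}$ of them are pairwise incomparable under degradation (Theorem 2).
- On an interval of channels, every GEXIT value on the main component misses the MAP value by a factor of order at least $M/\log^4M$. Values on the isolas come within a factor $O(\log^4M)$ (Theorem 3).

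Hence no rule that selects points of the EBP curve can give the MAP GEXIT function in general. This does not contradict the replica-symmetric formula, which optimizes over all densities.

The construction places several nearly independent bistable systems, called *gates*, inside one ensemble with a single edge type. A gate pairs a variable degree $l$ with a class of checks whose messages have about $1/l$ times the magnitude of the channel log-likelihood ratio. A single gate resembles planted hypergraph matching, where a gap between BP and optimal inference is predicted [10], [11]. We use that analogy only as a guide. Closed components created by two folds also occur for BP on finite graphs [12], and the moment expansion that we use for check nodes is standard [4], [8], [9]. The new ingredients are the decoupling of the gates and the proof that MAP decoding leaves the main component.

### B. Paper Outline

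Section II fixes notation, and Section III treats the main component. Section IV defines the ensembles, Section V constructs their isolas, and Section VI compares MAP and EBP GEXIT values. We conclude in Section VII. Two technical proofs are in the appendices.

## II. Review and Notations

Logarithms are natural, and $\eta$ is the binary entropy function. We use the standard configuration ensembles and the basic facts on density evolution from [7, Ch. 4].

The symmetric $L$-densities, with the weak topology, form a compact convex subset $\mathcal X$ of a normed space [1, Sec. VIII]. The perfect and useless densities are $\Delta_\infty$ and $\Delta_0$. The variable-node and check-node convolutions are $\star$ and $\boxplus$. Both are continuous and preserve degradation. For a smooth, degraded and complete family $\{\mathsf c_h\}_{h\in[0,1]}$, put
$$T_h(\mathsf a)=\mathsf c_h\star\lambda(\rho(\mathsf a)),\qquad \mathcal F=\{(h,\mathsf f):T_h(\mathsf f)=\mathsf f\}.$$
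The GEXIT value $G(h,\mathsf f)$ is the integral of the GEXIT kernel of $\mathsf c_h$ against $\Lambda(\rho(\mathsf f))$. We write $g_n$ for the ensemble average of the MAP GEXIT function at blocklength $n$. As in [1], $g=\limsup_n g_n$.

**Definition 1 (Main Component and Isolas).** The *main component* $\mathcal E$ is the connected component of $\mathcal F$ containing $(1,\Delta_0)$. An *isola* is a connected component with no point at $h=1$ and no point with $\mathsf f=\Delta_\infty$.

*Discussion:* A complete fixed-point family in the sense of [1, Sec. VII] is a continuous path in $\mathcal F$ through $(1,\Delta_0)$. It therefore lies in $\mathcal E$.

For $L\sim\mathsf a$, let $W=e^{-|L|}$ and $D=(1-W)/(1+W)$. Define
$$\mathfrak E(\mathsf a)=\tfrac12\mathbb E[1-D],\qquad \mathfrak B(\mathsf a)=\mathbb E\sqrt{1-D^2},\qquad u_\kappa(\mathsf a)=\mathbb E[1-D^{2\kappa}]\quad(\kappa\in\mathbb N).$$
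These functionals are linear, continuous and non-decreasing under degradation. The functional $\mathfrak B$ is multiplicative under $\star$, while $1-2\mathfrak E$ and $1-u_\kappa$ are multiplicative under $\boxplus$. Expanding the square root gives
$$\mathfrak B=\sum_{\kappa\ge1}\beta_\kappa u_\kappa,\qquad 0<\beta_\kappa\le\kappa^{-3/2}. \tag{1}$$
We also have $2\mathfrak E\le\mathfrak B\le2\sqrt{\mathfrak E}$ and $u_\kappa\le\sqrt\kappa\,\mathfrak B$. With independent $D$ and $D'$,
$$\mathfrak E(\mathsf a\star\mathsf b)=\tfrac12\mathbb E\min(1-D,1-D')\ \ge\ \max\Big\{2\mathfrak E(\mathsf a)\mathfrak E(\mathsf b),\ \frac{u_\kappa(\mathsf a)u_\kappa(\mathsf b)}{4\kappa}\Big\}. \tag{2}$$
Finally, for $0<w<1$,
$$\mathsf a\{W<w\}\le(1-u_\kappa(\mathsf a))\,e^{4\kappa\operatorname{artanh}w}, \tag{3}$$
$$u_\kappa(\mathsf a)\ge4\kappa(1-2\kappa w)\,\mathsf a\{L\le\log w\}. \tag{4}$$
Inequality (3) is Markov's inequality. For (4), use $1-D^{2\kappa}\ge1-e^{-4\kappa W}\ge4\kappa W(1-2\kappa W)$, together with the fact that the mass at $|L|$ is $1/W$ times the mass at $-|L|$.

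A *piece* is a sub-probability measure satisfying the symmetry condition. We complete it to a density by placing the missing mass at $+\infty$, which changes none of the three functionals.

**Lemma 1 (Check Nodes).** *Let $m\ge5$. If $\mathsf a$ is a sum of pieces $\mathsf a_i$, then $\mathfrak B(\mathsf a^{\boxplus m})\le\sum_i\mathfrak B(\mathsf a_i^{\boxplus m})$. Moreover,*
$$\mathfrak B(\mathsf a^{\boxplus m})\le\min\Big\{m\mathfrak B(\mathsf a),\ \ 2\sqrt{m\mathfrak E(\mathsf a)},\ \ \tfrac12m\mathfrak B(\mathsf a)+\tfrac34\sqrt{m\mathfrak E(\mathsf a)}\Big\}.$$

The proof is in Appendix A.

## III. The Main Component and the BP GEXIT Curve

We assume that
$$\lambda(0)=0,\qquad \lambda(1-\rho(1-x))>x\quad\text{for }0<x<1. \tag{5}$$
On the BEC, this keeps the EBP curve from leaving the range $h\le1$, which would disconnect it for a trivial reason. By (2), condition (5) gives
$$\mathfrak E(T_1\mathsf a)\ge\mathfrak E(\mathsf a),\quad\text{with strict inequality unless }\mathsf a\in\{\Delta_\infty,\Delta_0\}. \tag{6}$$
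Write $[\,\cdot\,]$ for the projection of $\mathbb R$ onto $[0,1]$. The next lemma is Browder's continuation theorem [13], with the short proof of [14].

**Lemma 2 (Continuation).** *Let $\mathcal K$ be a nonempty compact convex subset of a normed space, and let $\Psi:[0,1]\times\mathcal K\to\mathcal K$ be continuous. Then $\{(x,p):\Psi(x,p)=p\}$ has a connected subset meeting both $x=0$ and $x=1$.*

*Proof.* Otherwise this compact set splits into two disjoint closed sets, containing its points over $0$ and over $1$ respectively. Choose a continuous $\varphi$ equal to $1$ on the first and $-1$ on the second. Then $(x,p)\mapsto([x+\varphi(x,p)],\Psi(x,p))$ has no fixed point, contrary to Schauder's theorem. ∎

**Theorem 1 (Existence and Envelope).** *Assume (5), and let the channel family be smooth, degraded and complete.*

1. *$\mathcal E$ contains $(h,\Delta_\infty)$ for all $h$. In particular, it contains a fixed point of every entropy.*
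2. *$\mathcal E$ contains every BP fixed point, and $g^{\rm BP}(h)=\max\{G(h,\mathsf f):(h,\mathsf f)\in\mathcal E\}$.*

*Proof.* Put $\chi=2\mathfrak E$. Let $\Pi_x\mathsf a=\mathsf a$ if $\chi(\mathsf a)\ge x$. Otherwise let $\Pi_x\mathsf a$ be the mixture of $\mathsf a$ and $\Delta_0$ with $\chi=x$. This map is continuous in $(x,\mathsf a)$. Apply Lemma 2 on $[0,1]\times\mathcal X$ to
$$\Psi(x,(h,\mathsf a))=\big([h+x-\chi(T_h\mathsf a)],\ \Pi_xT_h\mathsf a\big).$$
Consider a fixed point. If $\chi(T_h\mathsf a)>x$, then $h=0$ and $T_h\mathsf a=\Delta_\infty$, a contradiction. If $\chi(T_h\mathsf a)<x$, then $h=1$ and $\chi(\mathsf a)=x$, contradicting (6). Thus $\chi(T_h\mathsf a)=x$ and $T_h\mathsf a=\mathsf a$.

We obtain a connected subset of $\mathcal F$ in which both $\Delta_\infty$ and $\Delta_0$ occur. The latter is a fixed point only at $h=1$, and the former is one for every $h$. This proves 1).

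Now let $\mathsf f\ne\Delta_\infty$ be the BP fixed point at $h_0<1$. It is the most degraded fixed point at $h_0$. The set $\mathcal K$ of densities degraded with respect to $\mathsf f$ is compact and convex, and $T_h$ maps it into itself for $h\ge h_0$. Its only fixed point at $h_0$ is $\mathsf f$. By (6), its only fixed point at $h=1$ is $\Delta_0$. Lemma 2 on $[h_0,1]$ shows that $(h_0,\mathsf f)\in\mathcal E$. The envelope formula follows because the GEXIT functional preserves degradation [1, Sec. IV]. ∎

## IV. An Ensemble with Decoupled Gates

From now on the channel is the BSC, parameterized by its crossover probability $\epsilon$.

### A. Definition of the Ensemble

Fix $k\ge1$ and write $*=k+1$. The gates are indexed by $1,\dots,k,*$. We call $1,\dots,k$ the *switches* and $*$ the *guard*. Gate $j$ has variable degree $l_j$, and we put $\nu_j=l_j-1$ and $\tau_j=1/l_j$.

For $\sigma>1$, let $l(\sigma)\ge5$ be such that for all $\nu\ge l(\sigma)-1$, with $\alpha=\sigma^{1/3}$ and $A=\sqrt\nu$,
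$$(1-A\alpha^{-\nu})\big(1-\nu e^{-A(1/\alpha-1/\alpha^2)}\big)>1/\alpha, \tag{7}$$
with both factors positive. Such a number exists because both factors tend to one. Make the following choices in order.

1. Take $l_1\ge l(2)$ and $l_{j+1}>2l_j$ for $j<k$.
2. Take $\xi>0$ with $(1+\xi)^{2l_k}<36/25$.
3. Take $l_*>2l_k$ with $l_*\ge l(1+\xi)$ and $\big(\frac{1+3\xi/4}{1+\xi}\big)^{\nu_*}<1/e$.
4. Take a large integer $z$, and for an integer $M$ put $N=M^{4z}$ and $q=M^{-10}$.

The symbols $O,o,\lesssim,\asymp$ refer to $M\to\infty$, with constants depending only on these choices. Exponents denoted by $C$ depend on the degrees but not on $z$. Finitely many expressions $M^CN^{-c}$ will occur, with $c>0$ also independent of $z$. We choose $z$ so that all of them are $O(M^{-4})$. All statements are for $M$ sufficiently large. The limit $n\to\infty$ is always taken first.

Besides the gates there is a variable type $0$, the *feeder*, of degree $l_0=l_*-1$, and there are variables of degree two. The *home class* of type $i$ is $\bar\imath=i$ for $i\ge1$, and $\bar0=*$. Set
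$$\mu_0=1/M,\quad\mu_1=\dots=\mu_k=1,\quad\mu_*=M,\qquad\gamma_1=\dots=\gamma_k=1,\quad\gamma_*=(1+\xi)^{-\nu_*/l_*}.$$
The degree distributions are
$$\lambda(x)=sN^{1/4}x+\sum_{i=0}^{*}\lambda_ix^{l_i-1},\qquad\rho(x)=\sum_{j=1}^{*}\rho_jx^{m_j},$$
where
$$\rho_j=\frac{q^j}{q+\dots+q^{k+1}},\qquad\lambda_i=sN\mu_i\,\rho_{\bar\imath}^{-l_i},\qquad m_j=\Big\lceil\frac{\gamma_j\rho_jN^{-\tau_j}}{s\mu_j}\Big\rceil,$$
and $s$ is determined by $\lambda(1)=1$. The checks of degree $m_j+1$ form *class $j$*. Note that $\log(1/s)=O(\log N)$ and $m_1<\dots<m_*$. Also $m_1\to\infty$, so the design rate tends to one.

Write $\epsilon=t/N$. The effective check degree and the load of gate $j$ are
$$d_j=m_j\lambda_j\rho_j^{\nu_j}=(1+o(1))\gamma_jN^{1-\tau_j},\qquad K_j=d_j(\epsilon d_j)^{\nu_j}.$$
Thus $K_j=(1+o(1))t^{\nu_j}$ for a switch, and $K_*=(1+o(1))(t/(1+\xi))^{\nu_*}$.

The ensemble satisfies (5). To see this, put $v=1-\rho(1-x)$.

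- For $x\le1/m_1$ we have $v\ge m_1x/4$, and $sN^{1/4}m_1\gtrsim N^{1/4-\tau_1}\to\infty$.
- For $1/m_1\le x<4^{-l_*}$ we have $v\ge1/4$, so $\lambda(v)\ge4^{-l_*}>x$.
- For $4^{-l_*}\le x<1$ we have $1-\lambda(v)\le l_*(1-x)^{m_1}<1-x$.

### B. One Iteration

A *pattern* of type $i$ is a list $(j_1,\dots,j_l)$, with $l=l_i$, of the classes of the checks adjacent to a variable of that type. It is *pure* if every entry is $\bar\imath$. Associate with it
$$R=\sum_a(j_a-\bar\imath),\qquad\Theta=\sum_a\tau_{j_a}-1,\qquad\pi=\lambda_i\prod_a\rho_{j_a}\asymp sN\mu_iq^R.$$

**Lemma 3 (Mixed Patterns).** *Every pattern that is not pure has $R\ge1$ or $\Theta>0$.*

*Proof.* Since $\tau_{j-1}>2\tau_j$, the sequence $\tau_j$ is strictly decreasing and strictly convex. For $i\ge1$ there is therefore $c>0$ with $\tau_j-\tau_i>-c(j-i)$ for all $j\ne i$. Summing gives $\Theta>-cR$. For the feeder, $\Theta\ge\tau_k-2\tau_*>0$. ∎

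*Discussion:* A mixed pattern is either rare, or its incoming messages are strong enough to overrule the channel. This is what decouples the gates.

We track the class outputs $\mathsf b_1,\dots,\mathsf b_*$ separately. One iteration is
$$\mathsf b=\sum_j\rho_j\mathsf b_j,\qquad\mathsf a=\mathsf c_\epsilon\star\lambda(\mathsf b),\qquad\mathsf b_j'=\mathsf a^{\boxplus m_j}.$$
A fixed point $\mathsf f$ corresponds to $\mathsf b_j=\mathsf b_j'=\mathsf f^{\boxplus m_j}$. Define
$$y_j=\frac{\mathfrak B(\mathsf b_j)}{2\sqrt{\epsilon d_j}},\qquad F(x)=\min\Big\{1,\ x,\ \frac x2+\frac38\Big\},$$
and define $y_j'$ likewise from $\mathsf b_j'$.

**Lemma 4 (Decoupling).** *Let $1\le t\le M^3$ and $Y=M^{10kl_*}$. Then always $y_j'\le Y$. If $y_i\le Y$ for all $i$, then*
$$y_j'\le F\big(\sqrt{K_j}\,y_j^{\nu_j}\big)+\begin{cases}O(M^{-4}),&j\le k,\\ O(M^{-1}),&j=*.\end{cases} \tag{8}$$
*In particular, every fixed point in this range satisfies (8) and $y_j\le2$.*

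*Proof.* Split $\mathsf a$ into pieces according to the variable type and the classes $j_2,\dots,j_l$ of the inputs, and apply Lemma 1 with $m=m_j$. The degree-two piece has $\mathfrak B\le2\sqrt\epsilon\,sN^{1/4}$, so it contributes $O(N^{-1/4})$ to $y_j'$.

Every other piece corresponds to a pattern with $j_1=j$. Its mass is $\pi/\rho_j=\omega d_j/m_j$, where
$$\omega=\frac{\pi}{sN\mu_j}\lesssim Mq^R.$$
Its error probability is at most $\epsilon$ times its mass. By the first two bounds of Lemma 1, its contribution to $y_j'$ is at most
$$\min\Big\{\sqrt\omega,\ \ O\Big(\omega\,t^{l/2}N^{-\Theta/2}\prod_{a\ge2}y_{j_a}\Big)\Big\}. \tag{9}$$
Since $R\ge-kl_*$, the first bound in (9) proves $y_j'\le Y$.

Now assume that all $y_i\le Y$. Patterns with $R\ge1$ contribute $O(M^{-4})$ by the first bound. Patterns with $\Theta>0$ contribute at most $M^CN^{-\Theta/2}=O(M^{-4})$ by the second. The pure feeder pattern occurs only for $j=*$, and it has $\omega=M^{-2}$.

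By Lemma 3, only the pure pattern of type $j$ remains. It has $\omega=1$. Give zero messages a random sign, and split this piece in two.

In the first part, all inputs disagree in sign with the channel output. This part has
$$m_j\mathfrak E\le\epsilon d_j,\qquad m_j\mathfrak B\le2\sqrt\epsilon\,d_j\big(\mathfrak B(\mathsf b_j)/2\big)^{\nu_j}.$$
By Lemma 1 it contributes at most $F(\sqrt{K_j}y_j^{\nu_j})$.

In the second part, some input agrees with the channel output. Following the channel then errs only if the channel and that input are both wrong. Hence $m_j\mathfrak E\le\epsilon d_j\nu_j\mathfrak E(\mathsf b_j)$, and the contribution is at most
$$\sqrt{\nu_j\mathfrak E(\mathsf b_j)}\le M^CN^{-\tau_j/4}=O(M^{-4}).\qquad∎$$

The next lemma shows that a gate can sustain itself.

**Lemma 5 (Locking).** *Let $t_0$ be a constant at which $K_j\to\sigma^{\nu_j}$, where $\sigma>1$ and $l_j\ge l(\sigma)$. Put*
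$$\epsilon_0=t_0/N,\quad\alpha=\sigma^{1/3},\quad A=\sqrt{\nu_j},\quad\kappa_j=\Big\lceil\frac A{4\epsilon_0d_j}\Big\rceil,\quad\theta_j=1-e^{-A/\alpha}.$$
*For every $\epsilon\in[\epsilon_0,1/2]$, if $u_{\kappa_j}(\mathsf b_j)\ge\theta_j$, then $u_{\kappa_j}(\mathsf b_j')>\theta_j$.*

*Proof.* By degradation we may take $\epsilon=\epsilon_0$. Drop the index from $\kappa_j$ and $\nu_j$, and let $w=\epsilon d_j/\alpha^2$. By (3),
$$\mathsf b_j\{W<w\}\le p+o(1),\qquad p=e^{-A(1/\alpha-1/\alpha^2)}.$$
In the pure piece of type $j$, with conditional probability at least $\epsilon(1-\nu p-o(1))$, the channel is wrong and all inputs have $W\ge w$. The output then satisfies $L\le\log w_1$, where $w_1=\epsilon w^{-\nu}/(1-\epsilon)$. The definition of $K_j$ gives $4\kappa w_1\to A\alpha^{-\nu}$. By (4) and (7),
$$m_ju_\kappa(\mathsf a)\ge A(1-A\alpha^{-\nu})(1-\nu p)-o(1)>A/\alpha.$$
Finally, $u_\kappa(\mathsf b_j')\ge1-e^{-m_ju_\kappa(\mathsf a)}$. ∎

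For the switches we use $t_0=\sigma=2$. For the guard we use $t_0=t_-:=(1+\xi)^2$ and $\sigma=1+\xi$. Gate $j$ is *locked* if $u_{\kappa_j}(\mathsf b_j)\ge\theta_j$. Since $u_\kappa\le\sqrt\kappa\,\mathfrak B$,
$$u_{\kappa_j}(\mathsf b_j)=O(y_j)\qquad\text{for }1\le t\le3. \tag{10}$$

## V. Isolas

Call a switch *on* if $y_j>M^{-3}$ and *off* if $y_j<M^{-3}$.

**Lemma 6 (Gaps).** *Consider a fixed point with $1\le t\le M^3$.*

1. *Every switch is on or off.*
2. *If $t=t_-$, every switch is off.*
3. *If $t\le3$, every gate has $y_j\gtrsim1$ or $y_j=O(1/M)$.*

*Proof.* If $y_j=M^{-3}$, then (8) gives $M^{-3}=O(M^{-3\nu_j/2})+O(M^{-4})$. This is impossible since $\nu_j\ge4$, which proves 1).

If $t\le3$, then $K_j$ is bounded. So (8) gives $y_j=O(y_j^2+1/M)$, with $M^{-4}$ in place of $1/M$ for a switch. This proves 3).

At $t=t_-$, a switch has $\sqrt{K_j}\le6/5$. We claim that $F(\frac65y^{\nu_j})<y$ for all $y>0$. For $y<5/6$ use $F(x)\le x$, and for $y>1$ use $F\le1$. On $[5/6,1]$ use $\frac35y^2+\frac38<y$, which holds at both endpoints and hence throughout by convexity. It follows from (8) that $y_j=o(1)$, and therefore $y_j=O(M^{-4})$. ∎

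**Lemma 7 (The Feeder).** *At $t=M^3$, every fixed point with a switch on has the guard locked.*

*Proof.* Let $\mathsf f$ be the fixed point and let switch $j$ be on. Put $w=N^{-\tau_*-\tau_*^2/2}$ and $\kappa=\lceil1/w\rceil$. We first show that $m_*u_\kappa(\mathsf f)\ge6$.

Suppose not. Since $1-D^{2\kappa}\ge1-e^{-4\kappa W}$, the piece of $\mathsf f$ on $\{W\ge w\}$ has mass $O(1/m_*)$. For the same reason, the piece on $\{W<w\}$ has $\mathfrak E=O(w/m_*)$. Lemma 1 gives
$$\mathfrak B(\mathsf b_j)\lesssim m_j/m_*+\sqrt{wm_j/m_*}.$$
As $m_j/m_*\le M^CN^{\tau_*-\tau_j}$ and $\tau_j>2\tau_*$, we get
$$y_j\le M^C\big(N^{\tau_*-\tau_j/2}+N^{-\tau_*^2/4}\big)=O(M^{-4}),$$
a contradiction.

By (3), it follows that $\mathsf b_*\{W<w\}\le e^{-2+o(1)}<1/2$. The pure feeder piece of $\mathsf f$ has mass $d_*/(M^2m_*)$. With conditional probability at least $2^{-l_*}\epsilon$, its channel is wrong and all its $l_*-2$ inputs have $W\ge w$. Its output then satisfies $L\le\log w_1$, where
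$$w_1=2\epsilon w^{-(l_*-2)}\le2M^3N^{-3\tau_*/2}.$$
Since $\kappa_*\asymp N^{\tau_*}$, we have $\kappa_*w_1\to0$. Now (4) gives
$$m_*u_{\kappa_*}(\mathsf f)\gtrsim\kappa_*\epsilon d_*/M^2\asymp M.$$
Thus $u_{\kappa_*}(\mathsf b_*)\to1$. ∎

For nonempty $J\subseteq\{1,\dots,k\}$, let $\mathcal I_J$ be the set of fixed points with $t_-\le t\le M^3$ at which the guard is not locked and exactly the switches in $J$ are on. A *trapping region* is a closed set of densities that density evolution maps into its interior.

**Theorem 2 (Isolas).** *The ensemble of Section IV has the following properties on the BSC.*

1. *The sets $\mathcal I_J$ are nonempty, pairwise disjoint unions of isolas. In particular, there are at least $2^k-1$ isolas.*
2. *For each $t\in[2,3]$ there are $2^k$ fixed points $\mathsf f_J$, indexed by $J\subseteq\{1,\dots,k\}$ and lying in pairwise disjoint trapping regions. For $J\neq\emptyset$ we have $(\epsilon,\mathsf f_J)\in\mathcal I_J$. The density $\mathsf f_{J'}$ can be degraded with respect to $\mathsf f_J$ only if $J\subseteq J'$.*

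*Proof.* Consider the subset of $\mathcal F$ defined by
$$t_-\le t\le M^3,\qquad u_{\kappa_*}(\mathsf b_*)\le\theta_*,\qquad y_j\ge M^{-3}\ \ (j\in J),\qquad y_j\le M^{-3}\ \ (j\le k,\ j\notin J).$$
It is closed. For $J\ne\emptyset$, none of its defining inequalities can be an equality:

- Lemma 5 excludes $u_{\kappa_*}(\mathsf b_*)=\theta_*$.
- Lemma 6 excludes $y_j=M^{-3}$ and $t=t_-$.
- Lemma 7 excludes $t=M^3$.

This set therefore equals $\mathcal I_J$ and is also open in $\mathcal F$. Hence it is a union of connected components. These contain neither $\epsilon=1/2$ nor $\Delta_\infty$, so they are isolas.

Now fix $t\in[2,3]$ and any $J$. Let $\mathcal U_J$ consist of the tuples $(\mathsf b_1,\dots,\mathsf b_*)$ with
$$y_j\le2,\quad u_{\kappa_j}(\mathsf b_j)\ge\theta_j\quad(j\in J),\qquad\qquad y_j\le M^{-1/2}\quad(j\notin J),$$
where the last condition includes $j=*$. This set is compact and convex. It is nonempty: take $\mathsf b_j={\rm BSC}(2d_j/N)$ for $j\in J$ and $\mathsf b_j=\Delta_\infty$ otherwise.

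By Lemmas 4 and 5, one iteration maps $\mathcal U_J$ into itself with all inequalities strict. So the densities $\mathsf a$ with $(\mathsf a^{\boxplus m_j})_j\in\mathcal U_J$ form a trapping region, and Schauder's theorem gives a fixed point $\mathsf f_J$ in it.

By (10), $y_j\gtrsim1$ on $\mathcal U_J$ for $j\in J$. Hence these switches are on and the regions are disjoint. By (8), the other switches have $y_j=O(M^{-4})$ at $\mathsf f_J$, so they are off. By (10) again, the guard is not locked. The last assertion holds because each $y_j$ is non-decreasing under degradation. ∎

In [1, Secs. VIII and IX], fixed points are expected to be parameterized by their entropy, or by any similar functional. The isolas rule this out.

**Corollary 1 (No Monotone Parameterization).** *For these ensembles, no continuous real functional that is non-decreasing under degradation is injective on the fixed-point densities of the BSC family.*

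*Proof.* Let $(\epsilon,\mathsf f)$ lie on an isola. By Theorem 1 and connectedness, some $(\epsilon',\mathsf f')\in\mathcal E$ has the same value of the functional. If $\mathsf f'=\mathsf f$, then taking $\mathfrak B$ in the two fixed-point equations gives $\epsilon'=\epsilon$. This is impossible, since the two points lie in different components. ∎

## VI. MAP Versus EBP GEXIT Values

Put $t_i=e(1+i\xi/4)$ for $i=1,2,3$. Then $2<t_1<t_2<t_3<3$.

**Theorem 3 (The MAP Curve Leaves the Main Component).** *For the ensemble of Section IV on the BSC, the following hold uniformly for $\epsilon\in[t_1/N,\,t_2/N]$. We have $g(\epsilon)>0$, and every $(\epsilon,\mathsf f)\in\mathcal E$ satisfies*
$$\frac{G(\epsilon,\mathsf f)}{g(\epsilon)}\lesssim\frac{\log^2M}M\qquad\text{or}\qquad\frac{G(\epsilon,\mathsf f)}{g(\epsilon)}\gtrsim\frac M{\log^4M}.$$
*In contrast, for every nonempty $J$,*
$$\frac1{\log^4M}\lesssim\frac{G(\epsilon,\mathsf f_J)}{g(\epsilon)}\lesssim\log^2M.$$
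*The same holds with $\liminf_ng_n$ in place of $g$.*

The proof compares all these quantities with bit error probabilities. Write $\ell_x=\log\frac{1-x}x$.

**Lemma 8 (GEXIT Value and Error Probability).** *Let $\epsilon\le1/25$, let $\mathsf x$ be any extrinsic density, and put $P=\mathfrak E(\mathsf c_\epsilon\star\mathsf x)$. The GEXIT value of $\mathsf x$ lies between $\frac{2P}{5\epsilon\ell_\epsilon}$ and $\frac P\epsilon$.*

*Proof.* Put $p=(1-D)/2$ and $r=\epsilon+p(1-2\epsilon)$. By [1, Sec. III], the BSC kernel is $1-(1-2p)\ell_r/\ell_\epsilon$. By (2), $P=\mathbb E\min(\epsilon,p)$. For the lower bound, note that
$$\ell_\epsilon-(1-2p)\ell_r\ge\ell_\epsilon-\ell_r\ge\log\Big(1+\frac p{2\epsilon}\Big)\ge\frac25\min\Big(1,\frac p\epsilon\Big).$$
For the upper bound, the kernel is at most one. Moreover,
$$\ell_\epsilon-\ell_r+2p\ell_r\le p/\epsilon+2p\ell_\epsilon\le\ell_\epsilon\,p/\epsilon.\qquad∎$$

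The *core* of gate $j$ is the set of variables of type $j$ with the pure pattern. It contains a fraction $\asymp sN\mu_j$ of all variables.

**Lemma 9 (Fixed Points).** *Let $1\le t\le3$ and let $\mathsf f$ be a fixed point. In $P=\mathfrak E(\mathsf c_\epsilon\star\Lambda(\mathsf b))$, the core of gate $j$ contributes $O(s\mu_jy_j^{l_j})$, and all variables outside the cores together contribute $O(s/M)$. If $y_j\gtrsim1$, then $P\gtrsim s\mu_j/\log^2N$.*

*Proof.* The variable degrees are bounded, so node and edge fractions agree up to constants. A variable has error probability at most $\epsilon$, and also at most $2\sqrt\epsilon\prod_a\mathfrak B(\mathsf b_{j_a})$. Hence a pattern contributes
$$O\Big(s\mu_iq^R\min\Big\{1,\ N^{-\Theta/2}\prod_ay_{j_a}\Big\}\Big).$$
The degree-two variables contribute $O(sN^{-3/4})$. The upper bounds now follow from Lemma 3 and $y_j\le2$.

Suppose $y_j\gtrsim1$, so that $\mathfrak B(\mathsf b_j)\gtrsim N^{-1/2}$. The terms with $\kappa>N^2$ in (1) sum to $O(1/N)$. Hence some $\kappa$ satisfies
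$$u_\kappa(\mathsf b_j)/\sqrt\kappa\gtrsim\mathfrak B(\mathsf b_j)/\log N.$$
Also $u_\kappa(\mathsf b_j)\le m_ju_\kappa(\mathsf f)$. The densities $\mathsf f\star\mathsf b$ and $\mathsf c_\epsilon\star\Lambda(\mathsf b)$ are mixtures of the same densities with comparable weights. By (2),
$$P\asymp\mathfrak E(\mathsf f\star\mathsf b)\ge\frac{\rho_ju_\kappa(\mathsf b_j)^2}{4\kappa m_j}\gtrsim\frac{\rho_j\mathfrak B(\mathsf b_j)^2}{m_j\log^2N}=\frac{4ts\mu_jy_j^2}{\log^2N}.\qquad∎$$

Let $H_{j,n}$ be $1/n$ times the expected entropy of the bits in core $j$, given the channel output and all other bits.

**Lemma 10 (Entropy of a Core).** *Fix $t$, and suppose that $K_j\to K$.*

1. *If $K>e^{\nu_j}$, then $\liminf_nH_{j,n}\gtrsim s\mu_j$.*
2. *If $K<e^{\nu_j-1}$, then $\limsup_nH_{j,n}\lesssim s\mu_jN^{-\tau_j}\log N$.*

The proof is a counting argument, given in Appendix B.

*Proof of Theorem 3.* Let $H_n(t)$ be the expected conditional entropy per bit. Let $P_n(t)$ be the expected MAP bit error probability. Both are non-decreasing in $t$. The estimates below hold for all sufficiently large $n$.

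At $t_1$, Lemma 10 applied to switch 1 gives
$$H_n(t_1)\gtrsim s. \tag{11}$$

At $t_3$, first reveal the bits outside the core of the guard. The MAP error probability of each such bit is at most its BP error probability. Condition on its pattern, let $n\to\infty$, and then let the number of iterations grow. By Lemma 9 at the BP fixed point, these bits contribute $O(s)$ to the bit error probability. By Fano's inequality and concavity, their entropy per code bit is at most $\eta(O(s))=O(s\log N)$.

Our choice of $l_*$ gives $\lim K_*<e^{\nu_*-1}$ at $t_3$. By Lemma 10, the remaining entropy is $O(sMN^{-\tau_*}\log N)=O(s)$. Thus
$$H_n(t_3)\lesssim s\log N. \tag{12}$$

Now let $t\in[t_1,t_2]$. Since $H_n\le\eta(P_n)$, (11) gives $P_n(t)\gtrsim s/\log N$. By the generalized area theorem [1], $dH_n/d\epsilon=\ell_\epsilon g_n$. Lemma 8, applied to the MAP extrinsic densities, shows that this is at least $2P_n/(5\epsilon)$. Integrating from $t$ to $t_3$ and using (12) gives $P_n(t)\lesssim s\log N$. With $S=sN$, Lemma 8 yields
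$$S/\log^2N\ \lesssim\ g_n(\epsilon)\ \lesssim\ S\log N. \tag{13}$$

Take $(\epsilon,\mathsf f)\in\mathcal E$. By Lemma 6 there are two cases.

- If $y_*\gtrsim1$, then Lemmas 8 and 9 give $G\gtrsim SM/\log^3N$.
- If $y_*=O(1/M)$, then the guard is not locked, by (10). The point lies in no $\mathcal I_J$, by Theorem 2, so all switches are off. Lemmas 8 and 9 give $G\lesssim S/M$.

At $\mathsf f_J$ with $J\ne\emptyset$, we have $y_*=O(1/M)$ and $y_j\gtrsim1$ for $j\in J$. The same lemmas give $S/\log^3N\lesssim G\lesssim S$. Compare these three estimates with (13), using $\log N\asymp\log M$. ∎

**Corollary 2 (Failure of the Maxwell Construction).** *Conjecture 1 of [1] is false. For $k=1$ and large $M$, the MAP GEXIT function on the BSC is not obtained by the Maxwell construction from any connected family of fixed points containing $\Delta_0$.*

*Proof.* Such a family lies in $\mathcal E$. Apart from the channel values at which it makes a vertical cut, the construction returns the GEXIT value of a point of the family. By Theorem 3, no such value equals $g(\epsilon)$ anywhere on $[t_1/N,t_2/N]$. ∎

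*Discussion:* The argument does not depend on whether a smooth complete fixed-point family exists. If none exists, the curve in the conjecture is undefined for this ensemble. If one exists, it gives the wrong answer.

## VII. Conclusion

Under condition (5), the main component joins the useless and perfect densities and determines the BP GEXIT function. It can nevertheless miss the MAP GEXIT function by an arbitrarily large factor, even on the BSC. A general relation between fixed points and MAP decoding must therefore take into account fixed points that no continuation from the useless channel can reach.

Several questions remain. We have located the MAP value only up to logarithmic factors, and we have not proved that it is attained exactly on an isola. The interval in Theorem 3 lies above the MAP threshold, and we do not know whether the main component always determines that threshold. Finally, our examples use very large check degrees and a nearly noiseless BSC. It would be useful to know whether isolas occur at moderate degrees or on the Gaussian channel.

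## Appendix A. Proof of Lemma 1

We have $u_\kappa(\mathsf a^{\boxplus m})=1-(1-u_\kappa(\mathsf a))^m$. The function $1-(1-u)^m$ is subadditive and at most $mu$. By (1), this proves the first claim and the first bound. The second bound follows from $\mathfrak B\le2\sqrt{\mathfrak E}$ and $\mathfrak E(\mathsf a^{\boxplus m})\le m\mathfrak E(\mathsf a)$.

For the third bound, integrate
$$m(1-x)^{m-1}\le\frac m2\big(1+(1-x)^{2m-2}\big)$$
over $[0,u_\kappa(\mathsf a)]$, and sum with the weights $\beta_\kappa$. This gives
$$\mathfrak B(\mathsf a^{\boxplus m})\le\frac m2\mathfrak B(\mathsf a)+\frac{m}{2(2m-1)}\mathfrak B\big(\mathsf a^{\boxplus(2m-1)}\big)\le\frac m2\mathfrak B(\mathsf a)+m\sqrt{\frac{\mathfrak E(\mathsf a)}{2m-1}}.$$
For $m\ge5$ we have $m/\sqrt{2m-1}\le\frac34\sqrt m$. ∎

## Appendix B. Proof of Lemma 10

Drop the index $j$ from $l,\nu,\tau,m,d$ and $\mu$. Let $n'$ be the size of the core and $n_c$ the number of checks of class $j$. As $n\to\infty$, the ratio $n'l/n_c$ converges in probability to $\bar d=d(1+1/m)$. Also $\epsilon n'/n\asymp s\mu$.

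Let $E$ be the set of channel errors in the core. Given the other bits, the core bits are uniform on a coset of the core code. The entropy in question is therefore the entropy of $E$ given its syndrome.

*Lower bound.* This entropy equals $n'\eta(\epsilon)$ minus the entropy of the syndrome. The average probability that a check is unsatisfied is at most $\epsilon n'l/n_c$. By subadditivity and concavity, the syndrome has entropy at most $n_c\eta(\epsilon\bar d)+o(n)$. Using $\eta(x)\le x\log(e/x)$ and $\eta(\epsilon)\ge\epsilon\log(e/\epsilon)-\epsilon^2$, we obtain the lower bound
$$\epsilon n'\big[\log(\epsilon^\nu\bar d^{\,l})-\nu-\epsilon\big]-o(n).$$
The bracket tends to $\log K-\nu$ as $M\to\infty$. This proves 1).

*Upper bound.* Condition on the set of variable sockets that are joined to class $j$. Their matching to the check sockets of that class is uniform. Next reveal $E$ and the checks to which its sockets are joined, and put $w=|E|$.

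Call a socket of $E$ *shared* if its check contains another socket of $E$. The fraction of shared sockets converges in probability to
$$1-(1-\epsilon d/m)^m\le\epsilon d.$$
With probability tending to one as $n\to\infty$, we therefore have $w/n'$ close to $\epsilon$ and at most $\zeta w$ shared sockets, where $\zeta=2l\epsilon d\asymp N^{-\tau}$. The complementary event contributes $o(n)$ to the entropy.

We count the sets $E'$ in the core that have the same size and syndrome as $E$. Suppose that $|E\setminus E'|=|E'\setminus E|=i\ge1$. Every check containing an unshared socket of $E\setminus E'$ must contain a socket of $E'\setminus E$. There are at least $il-r$ such checks, where $r=\min(il,\lfloor\zeta w\rfloor)$.

Expose the sockets of $E'\setminus E$ one at a time. Each lands in a specified check with conditional probability at most $1/n_1$, where
$$n_1=n_c-\frac{2wl}{m+1}=(1-o(1))\,n_c.$$
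The probability of covering the required checks is thus at most
$$\frac{(il)!}{r!}\,n_1^{-(il-r)}\ \le\ O(n)\Big(\frac{il}{en_1}\Big)^{il}\Big(\frac{en_1}{\zeta w}\Big)^{\zeta w}.$$
The last factor is $\exp(O(\zeta w\log N))$. There are at most $(ew/i)^i(en'/i)^i$ choices of $E'$ for each $i$. Since $i\le w$ and $l\ge2$,
$$\frac{ew}i\cdot\frac{en'}i\Big(\frac{il}{en_1}\Big)^l\ \le\ e^2\,\frac{n'}w\Big(\frac{wl}{en_1}\Big)^l=(1+o(1))\,Ke^{1-\nu}<1.$$
The expected number of sets $E'$, including $E$ itself, is therefore at most $O(n^2)\exp(O(\zeta w\log N))$.

Revealing $w$ costs $O(\log n)$ in entropy. By Jensen's inequality, the entropy of $E$ given its syndrome is then $O(\zeta\epsilon n'\log N)+o(n)$. This proves 2). ∎
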